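# Short proofs of corrected duality theorems for nondifferentiable multiobjective variational problems

Claude

*Autonomous unpublished manuscript*

**Abstract**

Kim and Kim stated weak, strong and converse duality theorems of Wolfe and Mond–Weir type for multiobjective variational problems with square root terms. We prove the weak theorems as stated and show that the strong and converse theorems are false as printed. Strong duality holds under a linearized Slater condition if each objective has its own measurable auxiliary vector and the multiplier may be a positive functional. Its proof is a single separation argument. Converse duality for the corrected duals follows from the implicit function theorem under strengthened nondegeneracy assumptions.

## 1. Introduction

Duality for multiobjective variational problems was studied by Bector and Husain [1]. In [2], Chandra, Craven and Husain treated a single objective with a square root term, and in [12], Preda introduced $(F,\rho)$-convexity. Kim and Kim [7] combined these settings. Their main result is weak, strong and converse duality for a Wolfe dual and for a Mond–Weir [10] dual. They approach strong duality through the scalarization of Chankong and Haimes [3], a nonsmooth multiplier rule, and a case distinction for the square roots. Later, Husain and Mattoo [6] worked with one auxiliary vector per objective, positive weights and an integrated Mond–Weir constraint. They also scalarize, and they take the multiplier rule from [2].

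In this paper we use neither scalarization, subdifferential calculus nor a quoted multiplier rule. The result of [7] cannot be proved in its full printed form, as Section 6 shows. We prove the following.

- **Weak duality** [7, Theorems 3 and 6] holds as stated (Theorems 2 and 5).
- **Strong duality** [7, Theorems 4 and 7], which we regard as the central statement, holds with separate measurable vectors $\omega_i$ and a positive functional $\lambda$ (Theorems 3 and 6). We read the unspecified constraint qualification as a linearized Slater condition. Examples 1 and 2 show why each change is needed. No assumption on the data is added.
- **Converse duality** [7, Theorems 5 and 8] holds for the corrected duals, with the Mond–Weir constraint integrated (Theorems 4 and 7). We require positive weights, a piecewise continuous multiplier, an invertible Legendre matrix, and an integrated form of the second order condition of [7]. Example 3 shows that some strengthening is needed. We do not claim that ours is the weakest.

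The tools are classical. Lemma 1 is a case of the minimax theorem of Kneser [8] and Fan [5]. For Fritz John multipliers obtained as positive functionals from the Hahn–Banach theorem, see [11]. Proposition 1 belongs to the Dubovitskii–Milyutin theory of regular mixed constraints; see [4]. The use of a nonsingular Hessian in converse duality goes back to Hanson and Huard; see [9, Chapter 8]. Our weak duality proofs are condensed forms of those in [7].

## 2. Notations and preliminary results

Let $I=[a,b]$ and $P=\{1,\dots,p\}$. Integrals are over $I$. The functions $f^i:I\times R^n\times R^n\to R$, $i\in P$, and $g:I\times R^n\times R^n\to R^m$ are continuously differentiable. The matrices $B_i(t)$ are continuous, symmetric and positive semidefinite. Put $S_i=B_i^{1/2}$, so that $(x^TB_ix)^{1/2}=|S_ix|$, and write $g[x](t)=g(t,x(t),\dot x(t))$. *Piecewise smooth* means continuous and piecewise $C^1$. The primal problem, over piecewise smooth $x$, is

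$$
\begin{aligned}
\text{(MP)}\quad&\text{Minimize } J(x)=(J_1(x),\dots,J_p(x)),\qquad J_i(x)=\int\big(f^i(t,x,\dot x)+|S_ix|\big)\,dt,\\
&\text{subject to } x(a)=\alpha,\quad x(b)=\beta,\quad g[x]\le0 .
\end{aligned}
$$

Let $X$ be its feasible set, and let $V$ be the space of piecewise smooth $h:I\to R^n$ with $h(a)=h(b)=0$. Write $u\prec v$ if $u\le v$ componentwise and $u\ne v$. A point $x^0\in X$ is *efficient* if no $x\in X$ has $J(x)\prec J(x^0)$. For maximization the order is reversed.

Let $E$ be the space of piecewise continuous functions $I\to R^m$, with the norm $\max_j\operatorname{ess\,sup}|u_j|$, and put $\mathbf 1=(1,\dots,1)$.

**Definition 1.** A *multiplier* $(\lambda,\omega,\tau)$ consists of a positive linear functional $\lambda$ on $E$, measurable functions $\omega_i:I\to R^n$ with $|S_i\omega_i|\le1$ for $i\in P$, and a vector $\tau\ge0$ in $R^p$.

Here positive means that $\langle\lambda,u\rangle\ge0$ for $u\ge0$, so that $\|\lambda\|=\langle\lambda,\mathbf 1\rangle$. A function $\lambda\ge0$ acts by $\langle\lambda,u\rangle=\int\lambda^Tu\,dt$. Given a multiplier, set

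$$
\varphi_i(x)=\int\big(f^i(t,x,\dot x)+x^TB_i\omega_i\big)\,dt,\qquad
\varphi=\sum_i\tau_i\varphi_i,\qquad \psi(x)=\langle\lambda,g[x]\rangle .
$$

The Schwarz inequality and positivity give

$$\varphi_i\le J_i\ \text{ everywhere},\qquad \psi\le0\ \text{ on }X. \tag{1}$$

The choice $\omega_i=x/|S_ix|$, read as $0$ where $S_ix=0$, gives $\varphi_i(x)=J_i(x)$.

A prime denotes the first variation, a linear form on $V$. We use the Euler equation in the form

$$\varphi'(y)+\psi'(y)=0. \tag{2}$$

If $\lambda$ is a function, let $L$ be the integrand of $\varphi+\psi$. By the du Bois-Reymond lemma, (2) then says that $L_{\dot x}$ is an indefinite integral of $L_x$ along $y$. This is the constraint $L_x=DL_{\dot x}$ of [7].

Let $F(t,x,\dot x,y,\dot y;\cdot)$ be sublinear on $R^n$ and let $d(t,\cdot,\cdot)$ be a pseudometric. Fix trajectories $x,y$. For $\Phi=\int N\,dt$ put $\Delta\Phi=\Phi(x)-\Phi(y)$ and

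$$
r_\rho(\Phi)=\int F\Big(t,x,\dot x,y,\dot y;\,N_x-\frac{d}{dt}N_{\dot x}\Big)dt+\rho\int d^2(t,x,y)\,dt,
$$

where the derivatives of $N$ are taken along $y$. As in [7], the following notions presuppose that this expression exists.

**Definition 2.** At $y$, relative to $x$, the functional $\Phi$ is

- *$(F,\rho)$-convex* if $\Delta\Phi\ge r_\rho(\Phi)$;
- *$(F,\rho)$-pseudoconvex* if $r_\rho(\Phi)\ge0$ implies $\Delta\Phi\ge0$;
- *$(F,\rho)$-quasiconvex* if $\Delta\Phi\le0$ implies $r_\rho(\Phi)\le0$.

In the *strict* forms of the first two, the inequality for $\Delta\Phi$ is strict when $x\neq y$.

Under (2) the Euler expressions of $\varphi$ and $\psi$ are opposite. Since $F(\,\cdot\,;e)+F(\,\cdot\,;-e)\ge0$,

$$r_{\rho_1}(\varphi)+r_{\rho_2}(\psi)\ge0\qquad\text{if (2) holds and }\rho_1+\rho_2\ge0. \tag{3}$$

We use no other property of $r_\rho$. Its first integral may therefore be replaced by any sublinear function of $\Phi'(y)$, such as $\Phi'(y)(x-y)$. This version also makes sense when $\lambda$ is not a function.

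**Lemma 1.** *Let $K$ be a nonempty compact convex set in a topological vector space. Let $M:V\times K\to R$ be affine in each variable and continuous in the second. If $\max_kM(h,k)\ge0$ for every $h\in V$, then some $k\in K$ satisfies $M(h,k)\ge0$ for all $h\in V$.*

**Proof.** Otherwise finitely many open sets $\{k:M(h_j,k)<0\}$ cover $K$. The compact convex set $\{(M(h_j,k))_j:k\in K\}$ then misses the nonnegative orthant. Strict separation gives $c_j\ge0$ with $\sum c_j=1$ and $M(\sum c_jh_j,k)=\sum c_jM(h_j,k)<0$ for all $k$. This contradicts the hypothesis. □

## 3. Optimality

We obtain all the multipliers at once, from an affine function that is nonnegative on $V$. Its linear part gives the Euler equation, and its constant term gives the remaining conditions.

**Theorem 1.** *If $x^0$ is efficient for* (MP), *there is a multiplier with $(\lambda,\tau)\ne0$ such that*

$$\varphi'(x^0)+\psi'(x^0)=0,\qquad\psi(x^0)=0,\qquad\varphi_i(x^0)=J_i(x^0)\quad(i\in P). \tag{4}$$

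*One can take $\sum\tau_i=1$ if, with derivatives evaluated along $x^0$,*

$$g[x^0]+g_xh+g_{\dot x}\dot h\le-\varepsilon\mathbf 1\quad\text{for some }h\in V,\ \varepsilon>0. \tag{CQ}$$

**Proof.** Along $x^0$ put $g^0=g[x^0]$, $Gh=g_xh+g_{\dot x}\dot h$ and $A_ih=\int(f^i_xh+f^i_{\dot x}\dot h)\,dt$. For $h\in V$ define

$$
\mu_0(h)=\max_j\operatorname{ess\,sup}\,(g^0+Gh)_j,\qquad
\mu_i(h)=A_ih+\int\big(|S_i(x^0+h)|-|S_ix^0|\big)dt\quad(i\in P).
$$

As $s\downarrow0$, Taylor's formula and the convexity of the norm give

$$
\begin{aligned}
J_i(x^0+sh)&\le J_i(x^0)+s\mu_i(h)+o(s),\\
g[x^0+sh]&=(1-s)g^0+s(g^0+Gh)+o(s)\le\big(s\mu_0(h)+o(s)\big)\mathbf 1,
\end{aligned}
$$

uniformly in $t$. If $\mu_0(h),\dots,\mu_p(h)$ were all negative, then for small $s$ the point $x^0+sh$ would be feasible and would improve every objective. Hence

$$\max_{0\le i\le p}\mu_i(h)\ge0\qquad(h\in V). \tag{5}$$

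Let $K$ be the set of $k=(\lambda,z,\tau)\in E^*\times L^\infty(I,R^n)^p\times R^p$ with

$$\lambda\ge0,\qquad\|z_i\|_\infty\le\tau_i\quad(i\in P),\qquad\langle\lambda,\mathbf 1\rangle+\sum_i\tau_i=1 .$$

It is convex, and weak\* compact by the Banach–Alaoglu theorem. Put

$$
M(h,k)=\langle\lambda,g^0+Gh\rangle+\sum_i\Big[\tau_iA_ih+\int\big(z_i^TS_i(x^0+h)-\tau_i|S_ix^0|\big)dt\Big].
$$

This is affine in each variable and weak\* continuous in $k$. Each $\mu_i(h)$ is a value of $M(h,\cdot)$ on $K$. For $i\in P$, take $\tau_i=1$ and let $z_i$ be the unit vector along $S_i(x^0+h)$, or $0$ where that vanishes. For $i=0$, let $\lambda$ evaluate a one-sided limit of one component at which the supremum is attained.

By (5) and Lemma 1, some $k\in K$ has $M(\cdot,k)\ge0$ on the vector space $V$. So the linear part of $M(\cdot,k)$ vanishes, and

$$0\le M(0,k)=\langle\lambda,g^0\rangle+\sum_i\int\big(z_i^TS_ix^0-\tau_i|S_ix^0|\big)dt. \tag{6}$$

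The $p+1$ terms on the right are nonpositive, so each is zero.

If $\tau_i>0$, put $\omega_i=S_i^\dagger z_i/\tau_i$, where the pseudoinverse $S_i^\dagger=\lim_{\delta\downarrow0}(B_i+\delta\,\mathrm{Id})^{-1}S_i$ is measurable. If $\tau_i=0$, then $z_i=0$, and we put $\omega_i=x^0/|S_ix^0|$. In both cases $|S_i\omega_i|\le1$ and $\tau_iB_i\omega_i=S_iz_i$. The linear part of $M(\cdot,k)$ is therefore $\varphi'(x^0)+\psi'(x^0)$. The other equalities in (4) follow from the vanishing terms of (6) and, when $\tau_i=0$, from the choice of $\omega_i$.

Finally, if $h$ satisfies (CQ), then $\tau=0$ would give $M(h,k)\le-\varepsilon$. Thus $\tau\ne0$, and we divide $(\lambda,\tau)$ by $\sum\tau_i$. □

**Remark 1.** If $g$ is convex in $(x,\dot x)$ and some $\hat x\in X$ has $g[\hat x]\le-\varepsilon\mathbf 1$ (Slater's condition), then (CQ) holds with $h=\hat x-x^0$. Condition (CQ) concerns $g$ alone, whereas [7] imposes its qualification on a scalarized problem with $p-1$ further constraints. It is also the weakest condition that excludes $\tau=0$: if it fails, then $\mu_0\ge0$ on $V$, and Lemma 1 applies to the part of $K$ where $\tau=0$.

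The next result is not needed for duality. It gives conditions under which the multiplier is closer to the form used in [7].

**Proposition 1.** *Let $x^0\in X$, and let a multiplier satisfy* (4) *and $\sum\tau_i=1$.*

(a) *If $B_1=\dots=B_p$, the $\omega_i$ can be taken equal.*

(b) *If $g[x^0]+g_{\dot x}v\le-\varepsilon\mathbf 1$ for some piecewise continuous $v$ and $\varepsilon>0$, then $\lambda$ is a bounded measurable function.*

**Proof.** For (a), replace each $\omega_i$ by $\sum_j\tau_j\omega_j$.

For (b), the Euler equation and $\|h\|_\infty\le\|\dot h\|_1$ give $|\langle\lambda,g_{\dot x}w\rangle|\le C\|w\|_1$ for piecewise continuous $w=\dot h$ of mean zero. Subtracting the mean extends this to all piecewise continuous $w$, with a larger $C$. For $u\in E$ put $\chi(t)=|u(t)|$. Since $\|\chi\|_\infty g^0\le\chi g^0\le0$, we have $\langle\lambda,\chi g^0\rangle=0$. Hence

$$\varepsilon|\langle\lambda,u\rangle|\le\langle\lambda,\varepsilon\chi\mathbf 1\rangle\le-\langle\lambda,g_{\dot x}\chi v\rangle\le C\|v\|_\infty\|u\|_1 .$$

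So $\lambda$ extends to an element of $(L^1)^*=L^\infty$. □

## 4. Wolfe vector duality

The variables of the dual are a piecewise smooth $y$ and a multiplier:

$$
\begin{aligned}
(\mathrm{MDP})_1\quad&\text{Maximize } W=\big(\varphi_i(y)+\psi(y)\big)_{i\in P}\\
&\text{subject to } y(a)=\alpha,\quad y(b)=\beta,\quad\varphi'(y)+\psi'(y)=0,\quad\textstyle\sum\tau_i=1 .
\end{aligned}
$$

The Wolfe dual of [7] is the restriction to piecewise smooth functions $\lambda$ and $\omega_1=\dots=\omega_p$.

**Theorem 2 (Weak Duality).** *Let $x\in X$, let $(y,\lambda,\omega,\tau)$ be feasible for* $(\mathrm{MDP})_1$, *and let $\rho_1+\rho_2\ge0$. Suppose that $\varphi$ is $(F,\rho_1)$-convex, that $\psi$ is $(F,\rho_2)$-convex, and that either* (i) *all $\tau_i>0$, or* (ii) *the convexity of $\varphi$ is strict. Then $J(x)\prec W$ is impossible.*

**Proof.** By (1), $J_i(x)-W_i\ge\Delta\varphi_i+\Delta\psi$. This settles the case $x=y$. For $x\ne y$, (3) gives

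$$\sum_i\tau_i\big(J_i(x)-W_i\big)\ge\Delta\varphi+\Delta\psi\ge r_{\rho_1}(\varphi)+r_{\rho_2}(\psi)\ge0,$$

with a strict inequality in case (ii). But $J(x)\prec W$ would make the left side nonpositive, and negative in case (i). □

**Theorem 3 (Strong Duality).** *Let $x^0$ be efficient for* (MP) *and satisfy* (CQ). *Then* $(\mathrm{MDP})_1$ *has a feasible point $(x^0,\lambda,\omega,\tau)$ with $\langle\lambda,g[x^0]\rangle=0$ and objective vector $J(x^0)$. No feasible point that satisfies the hypotheses of Theorem 2 with $x=x^0$ improves on it. In particular, it is efficient if all feasible points satisfy them.*

**Proof.** Theorem 1 supplies the point. An improvement would have $J(x^0)\prec W$, contrary to Theorem 2. □

For the converse, call a feasible point $(y,\lambda,\omega,\tau)$ *regular* if

(i) all $\tau_i>0$, $\lambda$ is a piecewise continuous function, and $L_{\dot x\dot x}$ along $y$ is invertible for every $t$, one-sided values included;

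(ii) the $f^i$ and $g$ are twice continuously differentiable;

(iii) $\varphi_1'(y),\dots,\varphi_p'(y)$ are linearly independent;

(iv) the second variation $Q=(\varphi+\psi)''(y)$ satisfies $Q(h,h)\ne0$ for all nonzero $h\in V$.

Conditions (ii) and (iii) are those of [7]. Condition (i) replaces its closed range assumption, and (iv) is the integrated form of its pointwise condition.

At a regular point, move the multiplier along the segment

$$\lambda^s=(1-s)\lambda+s(\lambda+g[y])^+,\qquad\omega_i^s=(1-s)\omega_i+s\,y/|S_iy|,$$

where $+$ denotes the componentwise positive part. This gives a multiplier for $0\le s\le1$. Denote its functionals by $\varphi_i^s,\varphi^s,\psi^s$. Then

$$
\gamma:=\frac{d}{ds}(\varphi^s+\psi^s)(y)=\sum_i\tau_i\big(J_i(y)-\varphi_i(y)\big)+\sum_j\int\max\big(g^j[y],-\lambda_j\big)\,g^j[y]\,dt .
$$

The terms of the first sum and the integrands of the second are nonnegative. So $\gamma\ge0$, and $\gamma=0$ implies

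$$y\in X,\qquad\psi(y)=0,\qquad\varphi_i(y)=J_i(y)\quad(i\in P). \tag{7}$$

The next lemma shares a positive gain $\gamma$ among all the objectives.

**Lemma 2.** *Suppose $\gamma>0$ at a regular point. Let $\Phi_1^s,\dots,\Phi_\ell^s$ be fixed linear combinations of the $\varphi_i^s$ and $\psi^s$, such that $\sum w_i\Phi_i^s=\varphi^s+\psi^s$ with all $w_i>0$. Assume that the forms $(\Phi_i^0)'(y)$, $i<\ell$, are linearly independent. Then there are $s\in(0,1)$, $x\in y+V$ and weights $\tilde w_i>0$ such that*

$$\sum_i\tilde w_i(\Phi_i^s)'(x)=0,\qquad\Phi_i^s(x)>\Phi_i^0(y)\quad(1\le i\le\ell).$$

**Proof.** Partition $I$ at the jumps of $\dot y$ and $\lambda$. Consider the Banach space of $R^n$-valued functions continuous on each closed piece, with the supremum norm. Let $\Pi$ be subtraction of the mean, and let $Y$ be its range. Identify $V_0=\{h\in V:\dot h\in Y\}$ with $Y$ by $h\mapsto\dot h$. For our functionals $\Phi=\int N\,dt$ and for $x\in y+V_0$, integration by parts gives

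$$\Phi'(x)h=\int\nabla\Phi(x)^T\dot h\,dt\quad(h\in V),\qquad\nabla\Phi(x)=\Pi\Big(N_{\dot x}-\int_a^tN_x\Big)\in Y .$$

By (ii), each $\nabla\Phi_i^s(x)$ is $C^1$ in $(s,x)$.

The derivative $H$ of $\nabla(\varphi+\psi)$ at $y$ is the map $h\mapsto\Pi L_{\dot x\dot x}\dot h$ plus an operator that is compact by the Arzelà–Ascoli theorem. By (i), the first map is the compression of an invertible operator to a subspace of finite codimension. So $H$ is Fredholm of index zero. It is injective by (iv), because $Q(h,\tilde h)=\int(Hh)^T\dot{\tilde h}\,dt$. Hence $H$ is invertible.

For small $(s,\sigma)\in R\times R^{\ell-1}$, the implicit function theorem gives a $C^1$ solution $x(s,\sigma)$ of

$$\sum_{i\le\ell}w_i\nabla\Phi_i^s(x)+\sum_{j<\ell}\sigma_j\nabla\Phi_j^s(x)=0,\qquad x(0,0)=y .$$

Put $u_i(s,\sigma)=\Phi_i^s(x(s,\sigma))$ and $h_j=H^{-1}\nabla\Phi_j^0(y)$. At the origin $\partial x/\partial\sigma_j=-h_j$, so

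$$\partial u_i/\partial\sigma_j=-Q(h_i,h_j)\qquad(i,j<\ell).$$

These $h_j$ are independent, so the matrix is invertible by (iv). We can therefore choose $\eta$ such that, along $\sigma=s\eta$, each $u_i$ with $i<\ell$ has derivative $\gamma/\sum w_j$ at $s=0$. By (2), the derivative of $\sum w_iu_i$ there is $\gamma$. So $u_\ell$ has derivative $\gamma/\sum w_j$ as well. Take $s>0$ small, $x=x(s,s\eta)$ and $\tilde w=w+s(\eta,0)$. □

**Theorem 4 (Converse Duality).** *A regular efficient point $(y,\lambda,\omega,\tau)$ of* $(\mathrm{MDP})_1$ *satisfies* (7). *If it also satisfies the hypotheses of Theorem 2 for every $x\in X$, then $y$ is efficient for* (MP).

**Proof.** Take $\ell=p$, $\Phi_i^s=\varphi_i^s+\psi^s$ and $w=\tau$. By (2), $(\Phi_i^0)'(y)=\varphi_i'(y)-\sum_j\tau_j\varphi_j'(y)$. For $i<p$ these forms are independent, by (iii) and $\tau_p>0$. If $\gamma>0$, Lemma 2 gives a feasible point $(x,\lambda^s,\omega^s,\tilde w/\sum\tilde w_i)$ that improves every objective. Hence $\gamma=0$ and (7) holds. Thus $W=J(y)$, and Theorem 2 completes the proof. □

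## 5. Mond–Weir vector duality

The second dual is

$$
\begin{aligned}
(\mathrm{MDP})_2\quad&\text{Maximize } U=\big(\varphi_i(y)\big)_{i\in P}\\
&\text{subject to the constraints of }(\mathrm{MDP})_1\text{ and }\psi(y)\ge0 .
\end{aligned}
$$

In [7] the multipliers are restricted as before, and $\lambda^Tg[y]\ge0$ is required pointwise. Every point feasible there is feasible here.

**Theorem 5 (Weak Duality).** *Let $x\in X$, let $(y,\lambda,\omega,\tau)$ be feasible for* $(\mathrm{MDP})_2$, *and let $\rho_1+\rho_2\ge0$. Suppose that $\varphi$ is $(F,\rho_1)$-pseudoconvex, that $\psi$ is $(F,\rho_2)$-quasiconvex, and that either* (i) *all $\tau_i>0$, or* (ii) *the pseudoconvexity is strict. Then $J(x)\prec U$ is impossible.*

**Proof.** If $J(x)\prec U$, then (1) gives $x\ne y$ and $\Delta\varphi\le0$, with $\Delta\varphi<0$ in case (i). In either case $r_{\rho_1}(\varphi)<0$. Also $\psi(x)\le0\le\psi(y)$, so $r_{\rho_2}(\psi)\le0$. This contradicts (3). □

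**Theorem 6 (Strong Duality).** *Let $x^0$ be efficient for* (MP) *and satisfy* (CQ). *Then the conclusions of Theorem 3 hold for* $(\mathrm{MDP})_2$, *with Theorem 5 in place of Theorem 2.*

**Proof.** The point given by Theorem 1 has $\psi(x^0)=0$ and $U=J(x^0)$. Apply Theorem 5. □

When this $\lambda$ is a function, $\lambda^Tg[x^0]=0$ almost everywhere, so the pointwise constraint is also met.

**Theorem 7 (Converse Duality).** *A regular efficient point $(y,\lambda,\omega,\tau)$ of* $(\mathrm{MDP})_2$ *satisfies* (7). *If it also satisfies the hypotheses of Theorem 5 for every $x\in X$, then $y$ is efficient for* (MP).

**Proof.** Suppose $\gamma>0$. By (iii), Lemma 2 applies to $(\varphi_1^s,\dots,\varphi_p^s,\psi^s)$ with $w=(\tau,1)$. Scale the resulting weights so that $\sum_{i\le p}\tilde w_i=1$. Since $\psi^s(x)>\psi(y)\ge0$, the point $(x,\tilde w_{p+1}\lambda^s,\omega^s,(\tilde w_i)_{i\le p})$ is feasible. It improves every objective, a contradiction. Hence (7) holds, $U=J(y)$, and Theorem 5 applies. □

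## 6. Counterexamples

In Examples 1 and 3 the convexity hypotheses of [7] hold in their strict forms, with $F(\,\cdot\,;e)=(x-y)^Te$, $d=|x-y|$ and $\rho_1=-\rho_2=1/4$.

**Example 1 (a common $\omega$).** Let $I=[0,1]$, $n=m=1$, $p=2$, $\alpha=\beta=0$, and

$$f^1=x^2+\tfrac34x,\qquad f^2=x^2+3x,\qquad B_1=1,\qquad B_2=4,\qquad g=x-1 .$$

Since $J_1(x)\ge\int x^2dt$, the point $x^0=0$ is the unique minimizer of $J_1$, and so it is efficient. The function $\hat x=-t(1-t)$ has $g[\hat x]\le-1$ and $J_2(\hat x)<0=J_2(x^0)$. Thus the convex scalarized problem $(\mathrm P_1(x^0))$ of [7] satisfies Slater's condition.

A common $\omega$ must satisfy $|\omega|\le\frac12$. The Euler equation at $x^0$ is

$$\tau_1\big(\tfrac34+\omega\big)+\tau_2(3+4\omega)+\lambda=0 .$$

Both brackets are positive, so $\tau=0$ and $\lambda=0$. Hence Theorems 2, 4 and 7 of [7] are false. The proof there defines a single $\omega^0$ by a formula that depends on $i$.

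**Example 2 (multiplier spaces and the qualification).** Let $p=n=1$.

(a) *The vector $\omega$ need not be piecewise smooth.* Take $I=[0,1]$, $\alpha=\beta=0$, $B=1$, $g=-1$ and $f=c(t)\dot x$. Here $c\in C^1$, $|\dot c|\le1$, and $\dot c$ is nowhere differentiable. Then $J(x)=\int(|x|-\dot cx)\,dt\ge0$, so $x^0=0$ is optimal. Equation (2) forces $\omega=\dot c$ almost everywhere.

(b) *The multiplier $\lambda$ need not be a function.* Take $I=[-1,2]$, $\alpha=-1$, $\beta=1$, $B=0$, $g=(-\dot x,\,-x-2t^2)$ and $f=c(t)x$. Here $c$ is smooth, positive on $(0,1)$ and zero elsewhere. The polygon through $(-1,-1)$, $(0,\frac12)$, $(2,1)$ is a Slater point.

Every feasible $x$ is nonnegative on $[0,1]$. So the function $x^0$ equal to $-t^2$, $0$ and $t-1$ on the successive unit intervals is optimal. If $\lambda$ were an integrable function, $\psi(x^0)=0$ would force $\lambda_2=0$ on $I$ and $\lambda_1=0$ outside $[0,1]$, almost everywhere. Testing (2) with an $h\in V$ equal to $1$ on $[0,1]$ would then give $\int c\,dt=0$, which is false.

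(c) *A qualification that all affine constraints satisfy, such as that of Kuhn and Tucker, is not enough.* Take $I=[-1,1]$, $\alpha=\beta=0$, $B=0$, $f=x$ and $g=-t^2x$. Then $x^0=0$ is optimal, and (2) reads $\int h\,dt=\langle\lambda,t^2h\rangle$. For $h=(1-|t|/\delta)^+$ this gives $\delta\le\delta^2\|\lambda\|$, which fails for small $\delta$.

**Example 3 (converse duality).** Let $I=[0,1]$, $n=m=p=2$, $\alpha=\beta=0$ and $B_1=B_2=0$. Put $\kappa=t(1-t)$, $q=(1,\kappa)$, $c=(-\kappa,1)$, and

$$f^1=\tfrac12|x+q-c|^2,\qquad f^2=\tfrac12|x+q+c|^2,\qquad g=-c-x .$$

The set $X$ contains $(\kappa,0)$ but not $0$. In the duals of [7] the Euler equation is

$$\theta:=y+q+(\tau_2-\tau_1)c-\lambda=0 .$$

At $t=0$, the condition $\lambda_2\ge0$ gives $\tau_1\le\frac12$. Eliminating $y$, we find

$$W_2=\tfrac12\int\big(4\tau_1^2|c|^2+|q|^2-|\lambda-q|^2\big)dt .$$

This is maximal exactly when $\tau=(\frac12,\frac12)$, $\lambda=q$ and $y=0$. That point is therefore efficient for the Wolfe dual of [7]. It has $\lambda^Tg[0]=-q^Tc=0$, and $U_2\le W_2$ on the Mond–Weir feasible set, so it is efficient for that dual too.

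The four numbered hypotheses of [7, Theorems 5 and 8] hold:

1. The derivative of $\theta$ in $\lambda$ is minus the identity. So the full derivative is onto, and has closed range, when the target space left unspecified in [7] is the space of the functions $\lambda$. This remains true if $C^1$ is used to make that space complete.
2. The data are polynomial.
3. The vectors $f^1_x=q-c$ and $f^2_x=q+c$ are independent for every $t$.
4. Since $\theta_x$ is the identity and $\theta_{\dot x}=\theta_{\ddot x}=0$, the last hypothesis says only that $|\beta(t)|^2=0$ implies $\beta(t)=0$.

Yet $y=0$ is not feasible for (MP). Here $L_{\dot x\dot x}=0$, so the point is not regular in our sense.
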